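# Sharp Truncation Rates in Experimental Design for Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Fisher Information about a scalar parameter, at a nominal value, is lost when the controls of a finite Partially Observed Markov Decision Process are chosen from a window of $m$ lags. Under a strong mixing condition with constant $\rho$, Thorbergsson and Hooker bounded the error of their truncated criterion over $T$ steps by $O(T\rho^{m/2})$, and the loss of the resulting policy by $O(T^2\rho^{m/2})$. We determine the exact worst-case orders over models with a given $\rho$ and bounded log-derivatives, for large $m$ and sufficiently long horizons. With $\tau=\rho/(2-\rho)$, both quantities have order $T\sqrt m\,\tau^m$, however the fixed prior at the start of the window is chosen. Letting that prior depend on one control reduces both to $O(T\tau^m)$, and no policy using the same window has a smaller worst-case order of loss. The upper bounds come from a strengthening of Birkhoff's contraction inequality. The matching examples depend on $m$, but any base smaller than $\tau$ already fails in a single model.

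## 1 Introduction

An experimenter who can steer a hidden Markov chain has some say in how informative its observations will be. In a Partially Observed Markov Decision Process (POMDP) with an unknown parameter $\theta$, a natural aim is to maximize the Fisher Information of those observations. The best control may depend on the whole history, so practical designs retain only the last $m$ lags. This paper measures what that truncation costs.

Hooker et al. (2015) computed controls as though the state were observed. Thorbergsson and Hooker (2018) accounted for partial observation by restarting the filter from a fixed prior $m$ steps in the past. They called the resulting criterion the Partial Observation Fisher Information (POFI) and maximized it by dynamic programming. Adapting arguments of Cappé et al. (2005), they proved two guarantees under strong mixing: one for the accuracy of POFI, and one for the information lost by its policy.

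Sharper tools than theirs are available. The contraction inequality of Birkhoff (1957) and Hopf (1963) makes the filter forget at rate $\tau=\rho/(2-\rho)$; see Atar and Zeitouni (1997a). Demirci et al. (2024), building on Kara and Yüksel (2022), use this approach to bound the loss of window policies for ordinary discounted costs. Fisher Information also involves the derivative of the filter, whose forgetting was established by Le Gland and Mevel (2000) and Tadić and Doucet (2005). Differentiating $m$ contractions produces $m$ terms, so this route gives an error of order $m\tau^m$ per step. In the converse direction, Kutay et al. (2026) give lower bounds for discounted problems with a fixed budget of memory bits. We know of no earlier lower bound for truncated Fisher Information.

We make three contributions: (i) we find the exact order of both POFI guarantees, which is smaller than $m\tau^m$; (ii) we show that a simple change of prior gains a further factor $\sqrt m$; and (iii) we prove that this modified program has the optimal order among all policies using the same window. The table gives orders per step. The worst case is taken over finite models with a fixed mixing constant $\rho$ and bounded log-derivatives, for large $m$ and sufficiently long horizons.

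| Quantity | Thorbergsson and Hooker | Exact worst-case order |
|---|---|---|
| Error of POFI with a fixed prior | $O(\rho^{m/2})$ | $\sqrt m\,\tau^m$ |
| Loss of its policy | $O(T\rho^{m/2})$ | $\sqrt m\,\tau^m$ |
| Loss of the best window policy | $O(T\rho^{m/2})$ | $\tau^m$ |

The powers of $m$ have a simple source. An error in the derivative of the filter affects the score only when an observation reads the hidden state, and such readings make the filter forget faster than the slowest possible rate. The worst compromise is a run of readings of strength $m^{-1/2}$. Moreover, when forgetting is nearly as slow as possible, the filter must be close to a distribution computable from the last control and observation. Restarting from that distribution gains the second factor $\sqrt m$. That observations can speed up forgetting is known from asymptotic calculations (Atar and Zeitouni, 1997b). We need a version that holds along every trajectory, with constants free of the number of states.

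Section 2 states the results and Section 3 describes the examples behind the lower bounds. Complete proofs are in the appendices. Throughout, the design is computed at one nominal value of a scalar parameter, and we do not optimize the dependence of constants on $\rho$.

## 2 Framework and Assumptions

The state, observation and control spaces $\mathcal X,\mathcal Y,\mathcal U$ are finite. The state moves according to $p(x_{t+1}\mid x_t,u_t,\theta)$, and the observation is drawn from $p(y_{t+1}\mid x_{t+1},\theta)$. The initial state $x_0$ is known, so we omit $y_0$. A policy $\sigma$ chooses $u_t$ from the history $H_t=(u_{0:t-1},y_{1:t})$, possibly using a random seed independent of the process.

Probabilities and derivatives are evaluated at a nominal value $\theta_0$, and a dot denotes $\partial/\partial\theta$. The Fisher Information is
$$
FI(\sigma)=E\sum_{t=0}^{T-1}S_{t+1}^2,\qquad S_{t+1}=\frac{\partial}{\partial\theta}\log p(y_{t+1}\mid H_t,u_t,\theta),
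$$
and $FI^*=\sup_\sigma FI(\sigma)$. Fix $\rho\in(0,1)$ and put $\tau=\rho/(2-\rho)$.

**Assumption 1 (Strong mixing).** There are distributions $K^u(y,\cdot)$ on $\mathcal X$ and numbers $0<\varsigma^-(y)\le\varsigma^+(y)$, with $1-\varsigma^-(y)/\varsigma^+(y)\le\rho$, such that for all $x,x',y,u$,
$$
\varsigma^-(y)K^u(y,x')\le p(x'\mid x,u)\,p(y\mid x')\le\varsigma^+(y)K^u(y,x').
$$

**Assumption 2 (Bounded log-derivatives).** Each transition and observation probability $p$ is differentiable at $\theta_0$, with $|\dot p|\le p$.

Assumption 1 is that of Thorbergsson and Hooker, whose constants also depend on a bound for the log-derivatives. Assumption 2 normalizes such a bound. If instead $|\dot p|\le\Phi p$, rescaling $\theta$ multiplies our upper bounds on information by $\Phi^2$.

Let $\mathcal M(\rho)$ be the class of models satisfying both assumptions. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on $\rho$.

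### 2.1 A Dynamic Program

Fix a lag $n\ge0$. For $t>n$, put $s=t-n$, give $x_s$ a prior $\nu$, and define
$$
\tilde p(y\mid H_t,u_t)=p(y\mid y_{s:t},u_{s:t},\nu,\theta).
$$
The prior is constant in $\theta$ and must give every observation positive probability. For $t\le n$ we use the exact predictive distribution.

Let $\tilde S_{t+1}$ be the log-derivative of $\tilde p(y_{t+1}\mid H_t,u_t)$. The truncated criterion is $E\sum_t\tilde S_{t+1}^2$, with the expectation taken under the true process. The associated dynamic program is $V_T=0$ and
$$
V_t(H_t)=\max_u\sum_y\tilde p(y\mid H_t,u)\left[\tilde S_{t+1}^2+V_{t+1}(H_t,u,y)\right].\tag{1}
$$

A *window-$m$ policy* chooses $u_t$ as any function of $t$, the seed, $y_{t-m:t}$ and $u_{t-m:t-1}$.

### 2.2 Partial Observation Fisher Information

The criterion $POFI_m$ takes $n=m$ and *fixed priors* $\nu=\nu_s$. These may depend on the model, $m$, $T$ and $s$, but not on the data. Let $\sigma_m$ be any policy attaining the maxima in (1).

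**Theorem 1.** For every model in $\mathcal M(\rho)$, all $m,T\ge1$ and all fixed priors,
$$
\sup_\sigma|FI(\sigma)-POFI_m(\sigma)|\le CT\sqrt m\,\tau^m,\qquad FI^*-FI(\sigma_m)\le CT\sqrt m\,\tau^m .
$$

Neither bound can be improved by tuning the priors.

**Theorem 2.** For every $m\ge m_0(\rho)$ there is a model in $\mathcal M(\rho)$, with 16 states, 2 observations and 4 controls, with the following property. For all $T\ge T_0(m,\rho)$ and all fixed priors, some constant policy $\sigma$ satisfies
$$
POFI_m(\sigma)-FI(\sigma)\ge cT\sqrt m\,\tau^m,
$$
and
$$
FI^*-FI(\sigma_m)\ge cT\sqrt m\,\tau^m .
$$

### 2.3 A Centered Prior

For each control define the distribution
$$
\nu^u(x')\propto\min_x p(x'\mid x,u,\theta_0).
$$
The *centered* criterion $POFI^\circ_m$ takes $n=m-1$ and $\nu=\nu^{u_{s-1}}$. Let $\sigma_m^\circ$ be a policy attaining the maxima in (1) for this criterion. It can be taken to be a window-$m$ policy, and its look-up table is no larger than that of $\sigma_m$.

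**Theorem 3.** For every model in $\mathcal M(\rho)$ and all $m,T\ge1$,
$$
\sup_\sigma|FI(\sigma)-POFI^\circ_m(\sigma)|\le CT\tau^m,\qquad FI^*-FI(\sigma_m^\circ)\le CT\tau^m .
$$

The next result applies to every window policy, however it is computed. This includes policies that use their own controls to carry old observations forward.

**Theorem 4.**

(i) For every $m\ge0$ there is a model in $\mathcal M(\rho)$, with $8(m+4)$ states, 4 observations and $m+4$ controls, in which every window-$m$ policy satisfies
$$
FI^*-FI(\sigma)\ge cT\tau^m\qquad\text{for all }T\ge m+3.
$$

(ii) For every $\tau'\in(0,\tau)$ there is a single model in $\mathcal M(\rho)$, with 24 states, 12 observations and 3 controls, and a constant $c'=c'(\rho,\tau')>0$ such that, for all $m\ge0$ and $T>m+2$, every window-$m$ policy satisfies
$$
FI^*-FI(\sigma)\ge c'(T-m-2)(\tau')^m .
$$

Thus the shortest window that guarantees a small loss $\epsilon$ per step, throughout $\mathcal M(\rho)$ and for all horizons, has
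$$
m=\frac{\log(1/\epsilon)}{\log(1/\tau)}+O(1).
$$
The earlier guarantee asks for $2\log(T/\epsilon)/\log(1/\rho)+O(1)$ lags. Since $\rho^2<\tau<\rho$, its leading term is two to four times as large even when $T$ is ignored.

### 2.4 Extensions to Other Criteria

The centered prior also improves on Birkhoff's rate for ordinary control. Suppose the aim is to maximize $E\sum_{t<T}R(x_t,u_t)$, where $0\le R\le1$. In (1), replace $\tilde S_{t+1}^2$ by the mean of $R(x_t,u)$ under the truncated filter.

**Theorem 5.** Under Assumption 1, for all $m,T\ge1$, the centered program gives a window-$m$ policy whose expected total reward is within $CT\tau^m/\sqrt m$ of the optimum.

Together with Theorem 4(i), this shows that in the worst case Fisher Information is harder to truncate than a bounded reward, by a factor of order at least $\sqrt m$.

## 3 Discrete Examples

In all the examples $\theta_0=0$, and the observation is part of the state. The state also contains a hidden sign $\zeta\in\{-1,1\}$. We say that a sign has *bias* $r$ if its mean is $r$, and is *fair* if $r=0$. Set
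$$
b=\frac{1-\tau}{16},\qquad\beta=(1-\tau)b,\qquad\lambda=\tau+\beta\theta .
$$

### 3.1 16 state example

Let $h=m^{-1/2}\le1/2$. The state is $x=(\zeta,a,y)$, where $a\in\mathcal U=\{0,1,2,3\}$ records the last control and the sign $y$ is observed. We start at $x_0=(1,0,1)$.

For a control $u$, let $\iota=\mathbf 1\{a=u\}$. For $u\neq0$, let $f_u(x)=\zeta$ if $a=u$, and $f_u(x)=1$ otherwise. The next state $(\zeta',u,y')$ is drawn as follows.

- If $u\ne0$, then $\zeta'$ has bias $\lambda f_u(x)$. Given $\zeta'$, the sign $y'$ has bias $h\zeta'+b\theta\iota$.
- If $u=0$, then $\zeta'$ is fair and $y'$ independently has bias $b_0\theta\iota$.

The constant $b_0\in(0,1)$ is chosen in Appendix A.5. At $\theta=0$ and $u\neq0$, the pair $(\zeta',y')$ has probability
$$
\frac12\cdot\frac{1+hy'\zeta'}2\cdot\bigl(1+\tau f_u(x)\zeta'\bigr),
$$
and for $u=0$ it is uniform. So Assumption 1 holds with $\varsigma^\pm=(1\pm\tau)/2$. The log-derivatives are at most $\max(3b,b_0)\le1$.

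Controls 1, 2 and 3 run identical experiments, but $f_1+f_2+f_3\ge1$ at every state. No prior can therefore be balanced for all three, and POFI overrates at least one of them. We make control 0 better than these three by less than the amount of this error.

### 3.2 A guessing game

The examples for Theorem 4 are built from three moves.

- *Write:* $\zeta'$ is fair and $y'=\zeta'$.
- *Wait:* $\zeta'$ has bias $\lambda\zeta$, and $y'$ is independent and fair.
- *Test with guess $u\in\{-1,0,1\}$:* $\zeta'$ is fair, and $y'$ independently has bias $\tau\zeta+ub\theta$.

Each move also emits an independent observed sign $z'$. It has bias $\theta/2$ if the control is *legal*, as defined below, and is fair otherwise. An illegal control thus forfeits information $1/4$.

At $\theta=0$, each move gives $(\zeta',y',z')$ probability $\frac14K(\zeta'\mid y')(1+\tau\gamma)$, where $\gamma$ is $0$, $\zeta\zeta'$ or $\zeta y'$. The distribution $K$ is a point mass for a write and uniform otherwise. All log-derivatives are at most $1/2+1/16$.

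*The game with a clock.* The controls are one write, $m+1$ waits numbered $1,\dots,m+1$, and two tests with guesses $\pm1$. The state is $(\zeta,a,y,z)$, where $a$ is the last control, initially a test. Legal play follows the cycle
$$
\text{write},\ \text{wait }1,\ \dots,\ \text{wait }m+1,\ \text{either test},\ \text{write},\ \dots
$$
Assumption 1 holds with $\varsigma^\pm=(1\pm\tau)/4$.

*The game with random timing.* Fix $p\in(0,1/2)$. The state is $(\zeta,o,y,z)$, with $(o,y,z)$ observed, and the controls are $-1,0,1$. The new signal $o'$ is drawn independently from $\{0,1,2\}$ with probabilities $p,1-2p,p$. The move is then:

- a write, if $o'=0$;
- a test with guess $u$, if $o'\ne0$ and $o=2$;
- a wait, otherwise.

The legal controls are $\pm1$ when $o=2$, and $0$ otherwise. Assumption 1 holds with $\varsigma^\pm=P(o')(1\pm\tau)/4$.

In both games, the best guess after a write and a run of waits is the sign that was written. A window policy must forget this sign or pay to keep it.

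## 4 Discussion

Under strong mixing and bounded log-derivatives, the two guarantees for POFI have the same exact worst-case order. Changing the prior improves that order to the best that any window policy can attain. The upper bounds do not depend on the numbers of states, observations or controls.

Several questions remain. Our constants deteriorate as $\rho\to1$, and bounds that are sharp in this limit would matter for discretized diffusions. The exact powers of $m$ are worst-case statements, and a particular model may forget much faster. Our lower bounds do not cover controllers with a recursively updated memory. Finally, we have not shown that the power of $m$ in Theorem 5 is optimal.

## Appendix A: Theoretical Identities and Proofs

We write $\|\cdot\|$ for the $\ell^1$ norm, $\operatorname{osc}f=\max f-\min f$, and $\pi f=\sum_x\pi(x)f(x)$. Put
$$
\kappa=\frac{1+\tau}{1-\tau}=\frac1{1-\rho}.
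$$
The log-derivative of a vanishing probability is set to zero.

### A.1 Expressing the Score

Every state emits some observation, so Assumption 1 implies $\max_xp(x'\mid x,u)\le\kappa\min_xp(x'\mid x,u)$. Fix a history. Define $\gamma_k(x,x')\in[-1,1]$ by
$$
\frac{1+\tau\gamma_k(x,x')}{1-\tau}=\frac{p(x'\mid x,u_{k-1})}{\min_{\bar x}p(x'\mid\bar x,u_{k-1})},
$$
with $\gamma_k=0$ on columns that vanish. Let $K_k$ be $\nu^{u_{k-1}}$ conditioned on $y_k$. Then, for some number $Z_k>0$,
$$
p(x'\mid x,u_{k-1})\,p(y_k\mid x')=Z_kK_k(x')\bigl(1+\tau\gamma_k(x,x')\bigr).
$$
Let $\phi_k(x,x')$ be the log-derivative of the left side, so that $|\phi_k|\le2$.

Let $\pi_k$ be the filter, and let $v_k$ be the log-derivative of the unnormalized filter. Put
$$
e_k(x')=\sum_x\pi_{k-1}(x)\gamma_k(x,x'),\qquad w_k(x)=\sum_{x'}\gamma_k(x,x')K_k(x').
$$
Bayes' rule gives the filter and the backward kernel:
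$$
\pi_k(x')=\frac{K_k(x')(1+\tau e_k(x'))}{1+\tau K_ke_k},\qquad
B_k(x',x)=\frac{\pi_{k-1}(x)(1+\tau\gamma_k(x,x'))}{1+\tau e_k(x')}.\tag{2}
$$
Differentiating the forward recursion gives
$$
v_k(x')=\sum_xB_k(x',x)\bigl(v_{k-1}(x)+\phi_k(x,x')\bigr).\tag{3}
$$
We use these formulas at every $x'$, including states of probability zero.

The predictive probability of $y_k$ is $Z_k(1+\tau\pi_{k-1}w_k)$. The score is $\pi_kv_k-\pi_{k-1}v_{k-1}$, that is,
$$
S_k=\frac{\tau\operatorname{Cov}_{\pi_{k-1}}(w_k,v_{k-1})+\sum_{x,x'}\pi_{k-1}(x)K_k(x')(1+\tau\gamma_k)\phi_k}{1+\tau\pi_{k-1}w_k}.\tag{4}
$$

The true solution starts from the point mass at $x_0$, with $v_0=0$. A truncated solution obeys the same equations. It starts at time $s$ from $\nu$ conditioned on $y_s$, with $\tilde v_s=\partial_\theta\log p(y_s\mid\cdot)$. For the centered prior, $\tilde\pi_s=K_s$.

Define
$$
\omega_k=\pi_{k-1}|w_k|,\qquad\alpha_k=\omega_k+K_k|e_k|\in[0,2].
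$$
By (4), $\omega_k$ controls how strongly the score reads $v_{k-1}$. By (2),
$$
\|\pi_k-K_k\|\le CK_k|e_k|\le C\alpha_k.\tag{5}
$$
The following lemma, proved in Appendix B, says that both effects force extra contraction.

**Lemma 1.** For any solution of (2) and any function $f$,
$$
\operatorname{osc}(B_kf)\le\tau\operatorname{osc}f,\qquad
\operatorname{osc}(B_{k+1}B_kf)\le\tau^2(1-c\alpha_k^2)\operatorname{osc}f .
$$

### A.2 Forgetting Properties

Group consecutive steps into pairs in the two possible ways, apply Lemma 1, and take the geometric mean of the two bounds. For a constant $c_0=c_0(\rho)>0$ we obtain
$$
\operatorname{osc}(B_k\cdots B_{i+1}f)\le C\,\Gamma(i,k)\operatorname{osc}f,\qquad
\Gamma(i,k)=\tau^{k-i}\exp\Bigl(-c_0\sum_{j=i+1}^k\alpha_j^2\Bigr).\tag{6}
$$
The term $j=k$ is absorbed in $C$. Note that $\Gamma(s,i)\Gamma(i,k)=\Gamma(s,k)$ and $\Gamma(i,i+1)\ge c$.

Call a pair $(\pi,v)$ *admissible* if $\operatorname{osc}v\le4/(1-\tau)$. All our starting pairs are admissible. They remain so, because $\operatorname{osc}v_k\le\tau\operatorname{osc}v_{k-1}+4$. By (4), all scores are then bounded by $C$.

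**Lemma 2.** Let $(\pi,v)$ and $(\tilde\pi,\tilde v)$ be admissible at time $s$ and driven by the same data afterwards. Put $\Delta=\|\tilde\pi_s-\pi_s\|$, and compute $\Gamma$ and $\omega$ from the first solution. For $t\ge s$,
$$
\begin{aligned}
\|\tilde\pi_t-\pi_t\|&\le C\Delta\,\Gamma(s,t),\\
\operatorname{osc}(\tilde v_t-v_t)&\le C\,\Gamma(s,t)\bigl(1+(t-s)\Delta\bigr),\\
|\tilde S_{t+1}^2-S_{t+1}^2|&\le C\,\Gamma(s,t)\bigl(1+(t-s)\Delta\,\omega_{t+1}\bigr).
\end{aligned}
$$
The ratio of the two predictive probabilities lies in $[1/\kappa,\kappa]$ and differs from 1 by at most $C\|\tilde\pi_t-\pi_t\|$.

*Proof.* We use the backward representation of the ratio of two filters, as in Baxendale et al. (2004). Let
$$
L_{s+1}=\frac{1+\tau\tilde e_{s+1}}{1+\tau e_{s+1}},\qquad L_k=B_kL_{k-1}\quad(k\ge s+2).
$$
By (2), $\tilde\pi_k(x)\propto\pi_k(x)L_k(x)$. Each $L_k$ takes values in $[1/\kappa,\kappa]$, and $\operatorname{osc}L_{s+1}\le C\Delta$. The first bound follows from (6).

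By (3),
$$
\tilde v_k-v_k=B_k(\tilde v_{k-1}-v_{k-1})+\sum_x(\tilde B_k-B_k)(\cdot,x)\bigl(\tilde v_{k-1}(x)+\phi_k(x,\cdot)\bigr).
$$
Corresponding rows of $\tilde B_k$ and $B_k$ are distributions at distance at most $C\|\tilde\pi_{k-1}-\pi_{k-1}\|$. The last term is therefore at most $C\Delta\Gamma(s,k)$ in absolute value. Iterating with (6) gives
$$
\operatorname{osc}(\tilde v_t-v_t)\le C\Gamma(s,t)+C\Delta\sum_{k=s+1}^t\Gamma(s,k)\Gamma(k,t),
$$
which is the second bound.

In (4), first replace $v_t$ by $\tilde v_t$. This changes the score by at most $C\omega_{t+1}\operatorname{osc}(\tilde v_t-v_t)$. Then replace $\pi_t$ by $\tilde\pi_t$, which changes it by at most $C\|\tilde\pi_t-\pi_t\|$. Since the scores are bounded, the third bound follows. The last assertion is immediate from the formula for the predictive probability. ∎

### A.3 Bounds on Fisher Information

**Lemma 3.** Let $n\ge1$ and $\Lambda_t=\tau^{-n}\Gamma(t-n,t)$. Along every history, summing over $n<t<T$,
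$$
\sum_t(\alpha_{t-n}+\alpha_{t+1})\Lambda_t\le\frac{CT}{\sqrt n},\qquad
\sum_t\alpha_{t-n}\alpha_{t+1}\Lambda_t\le\frac{CT}{n}.
$$

*Proof.* For $z\in[0,4]$ we have $z\le C(1-e^{-2c_0z})$. By telescoping, any sequence $z_j\in[0,4]$ satisfies
$$
\sum_jz_j\exp\Bigl(-2c_0\sum_{i<j}z_i\Bigr)\le C.\tag{7}
$$

Divide the range of $t$ into at most $T/n$ blocks of at most $n$ consecutive times. In a block starting at $a$, write $\Lambda_t=\Lambda_t^-\Lambda_t^+$, where
$$
\Lambda_t^-=\exp\Bigl(-c_0\sum_{j=t-n+1}^{a-1}\alpha_j^2\Bigr),\qquad
\Lambda_t^+=\exp\Bigl(-c_0\sum_{j=a}^{t}\alpha_j^2\Bigr).
$$
Apply (7) forwards from $a$ and backwards from $a-1$. Within the block this gives
$$
\sum_t(\alpha_{t+1}\Lambda_t^+)^2\le C,\qquad\sum_t(\alpha_{t-n}\Lambda_t^-)^2\le C.
$$
By Cauchy–Schwarz, the block contributes at most $C\sqrt n$ to the first sum and at most $C$ to the second. ∎

Apply Lemma 2 with $s=t-n$, taking the true solution first. For fixed priors $\Delta\le2$, so Lemma 3 gives
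$$
\sum_t|\tilde S_{t+1}^2-S_{t+1}^2|\le C\tau^n\Bigl(T+n\sum_t\alpha_{t+1}\Lambda_t\Bigr)\le CT\sqrt n\,\tau^n .
$$
For the centered prior $\Delta\le C\alpha_{t-n}$ by (5), so
$$
\sum_t|\tilde S_{t+1}^2-S_{t+1}^2|\le C\tau^n\Bigl(T+n\sum_t\alpha_{t-n}\alpha_{t+1}\Lambda_t\Bigr)\le CT\tau^n .
$$
When $n=0$, the last bound follows from boundedness of the scores. Taking expectations proves the first inequalities of Theorems 1 and 3.

### A.4 Best Possible Fisher Information

To keep the loss linear in $T$ we bound the oscillation of the value function, a standard device in undiscounted control (see Platzman, 1980).

Let $\tilde R_{t+1}$ be the reward used in (1), either $\tilde S_{t+1}^2$ or the reward of Section 2.4. Let $\tilde\pi_t$ now denote the truncated filter used at time $t$, and set
$$
\mathcal E(\sigma)=E\sum_t\|\tilde\pi_t-\pi_t\|.
$$

**Lemma 4.** For either kind of prior, every policy satisfies $E\sum_t\tilde R_{t+1}\le V_0+C\mathcal E(\sigma)$. A policy attaining the maxima in (1) also satisfies $E\sum_t\tilde R_{t+1}\ge V_0-C\mathcal E(\sigma)$.

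*Proof.* Let $D_j$ be the largest value of $V_t(H)-V_t(H')$ over times $t$ and histories $H,H'$ whose last $j$ control-observation pairs agree. Then $D_0$ is finite and $D_{n+1}=0$.

For $j\le n$, use at $H'$ the control that is optimal at $H$. By Lemma 2, the rewards for the same next observation differ by at most $C(j+1)\tau^j$. The two predictive distributions share a component of mass $1-\delta_j$, where $\delta_j=\min(\rho,C\tau^j)$. Hence
$$
D_j\le C(j+1)\tau^j+(1-\delta_j)D_{j+1}+\delta_jD_0 .
$$
Iterating gives $D_0\le C+\bigl(1-\prod_{j\le n}(1-\delta_j)\bigr)D_0$. The product is at least $c$, so $D_0\le C$.

It follows that the conditional means of $\tilde R_{t+1}+V_{t+1}$ under the true and truncated predictions differ by at most $C\|\tilde\pi_t-\pi_t\|$. The truncated mean is at most $V_t$, with equality for a maximizing control. Take expectations and sum over $t$. ∎

Lemma 2 gives $\mathcal E(\sigma)\le CT\tau^n$. Consequently, for every policy $\sigma$,
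$$
POFI_m(\sigma_m)\ge POFI_m(\sigma)-CT\tau^m,\tag{8}
$$
and the same holds for the centered criterion and its policy. Combining this with Appendix A.3 completes the proofs of Theorems 1 and 3.

For Theorem 5, the expected true and truncated total rewards differ by at most $\mathcal E(\sigma)$. With the centered prior and $n\ge1$, inequality (5) and Lemmas 2 and 3 give
$$
\mathcal E(\sigma)\le C\tau^nE\sum_t\alpha_{t-n}\Lambda_t\le CT\tau^n/\sqrt n
$$
for every policy. These bounds on the filter do not use Assumption 2. Lemma 4 proves the theorem for $m\ge2$, and the case $m=1$ is trivial. ∎

### A.5 Proof of Theorem 2

Consider the model of Section 3.1 with $m$ large, and write $\epsilon_m=\sqrt m\,\tau^m$.

When $u_t\ne0$, let $r_t$ be the conditional mean of $f_{u_t}(x_t)$, viewed as a function of $\theta$, and put $q_t=\lambda r_t$. Admissibility gives $|\dot r_t|=|\operatorname{Cov}_{\pi_t}(f_{u_t},v_t)|\le C$, and likewise for truncated filters. The score and its conditional second moment are
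$$
S_{t+1}=\frac{y_{t+1}(b\iota+h\dot q_t)}{1+y_{t+1}hq_t},\qquad
i_t=\frac{(b\iota+h\dot q_t)^2}{1-h^2q_t^2}.\tag{9}
$$
When $u_t=0$, both the true and truncated scores equal $y_{t+1}b_0\iota$, since the window contains the last control. In this case $i_t=b_0^2\iota$.

When $u_t\ne0$, we have $w_{t+1}=hy_{t+1}f_{u_t}$ and hence $\omega_{t+1}=h$. Lemma 2 therefore gives
$$
|\tilde S_{t+1}^2-S_{t+1}^2|\le C\epsilon_m\mathbf 1\{u_t\ne0\}.\tag{10}
$$

*Step 1: a constant policy is overrated.* Use a constant control $u\ne0$. Fix $t\ge2m$ and put $s=t-m$. For a step at which the last control is known to be $u$, Bayes' rule reads
$$
r_k=\frac{\lambda r_{k-1}+\eta_k}{1+\eta_k\lambda r_{k-1}},\qquad\eta_k=\frac{hy_k}{1+b\theta y_k}.
$$
At $\theta=0$ this formula also holds for the first step of either filter, because $\iota$ then has no effect. It gives $|r_k|\le\tau|r_{k-1}|+2h$, so the true filter has $|r_k|\le Ch$ for $k\ge m$.

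The difference $d_k=\tilde r_k-r_k$ satisfies
$$
d_k=A_kd_{k-1},\qquad
A_k=\frac{\lambda(1-\eta_k^2)}{(1+\eta_k\lambda r_{k-1})(1+\eta_k\lambda\tilde r_{k-1})}.
$$
This is an identity in $\theta$ for $k\ge s+2$, and it holds at $\theta=0$ for $k=s+1$. Since $\eta_k$ and $\dot\eta_k$ are $O(h)$,
$$
\partial_\theta\log A_k=\beta/\tau+O(h),\qquad d_{s+1}=\tau\tilde r_s+O(h),\qquad\dot d_{s+1}=O(1).
$$

Define
$$
\Theta=\tau\prod_{k=s+2}^t\frac{\tau(1-h^2)}{(1+\tau hy_kr_{k-1})^2}.
$$
Each factor of the product is $\tau(1+O(1/m))$, so $c\tau^m\le\Theta\le C\tau^m$. Lemma 2 gives $\sum_k|d_k|\le C$, and so $\tau\prod_{k=s+2}^tA_k=\Theta(1+O(h))$.

Differentiating $\tilde q_t-q_t=\lambda d_{s+1}\prod_{k=s+2}^tA_k$ now yields
$$
\partial_\theta(\tilde q_t-q_t)=m\Theta\bigl(\beta\tilde r_s+O(h)\bigr).
$$
Substituting in (9), with $|\tilde q_t-q_t|\le C\tau^m$, gives
$$
\tilde S_{t+1}^2-S_{t+1}^2=\sqrt m\,\Theta\bigl(2b\beta\tilde r_s+O(h)\bigr).\tag{11}
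$$

The three constant policies produce the same law of observations. For a given observation sequence they have the same $\Theta$ and the same $\tilde\pi_s$. Their three values $\tilde r_s=\tilde\pi_sf_u$ sum to at least 1. So the average of (11) over $u=1,2,3$ is at least $c\epsilon_m$ when $m$ is large.

The times $t<2m$ are covered by (10). Thus, for $T\ge Cm$ and any fixed priors, some constant control $u\ne0$ satisfies
$$
POFI_m(u)-FI(u)\ge c_1T\epsilon_m.\tag{12}
$$
The constant $c_1=c_1(\rho)>0$ does not depend on $b_0$.

*Step 2: the true information.* For a history $H$ ending in a nonzero control, let $J_N(H)$ be the information gained by repeating that control $N$ more times. It does not depend on $b_0$, and is unchanged by permuting the labels 1, 2, 3. We claim that
$$
|J_N(H)-J_N(H')|\le Ch.\tag{13}
$$

By relabeling, assume that the two histories end in the same control, and couple their future observations. After $j$ agreements, Lemma 2 and (9) show that the conditional informations differ by at most $Ch(j+1)\tau^j$. The next observations disagree with probability at most $Ch\tau^j$. So the supremum $\bar D$ of the left side of (13), over all pairs of histories and all horizons up to $N$, satisfies $\bar D\le Ch+Ch\bar D$. This proves (13) for large $m$.

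The sequence $\sup_HJ_N(H)$ is subadditive and $\inf_HJ_N(H)$ is superadditive. By (13) and Fekete's lemma, there is a number $g$ with $|J_N(H)-Ng|\le Ch$ for all $N$ and $H$. By (9), $g=b^2+O(h)$. Choose
$$
b_0^2=g+c_1\epsilon_m/4,
$$
which lies in $(0,1)$ for large $m$.

Put $\Psi_t=J_{T-t}(H_t)-(T-t)g$ if the last control is nonzero, and $\Psi_t=0$ otherwise. Then $|\Psi_t|\le Ch$ and $\Psi_0=\Psi_T=0$. The quantity $i_t+E[\Psi_{t+1}\mid H_t,u_t]-\Psi_t$ equals:

- $b_0^2$, when control 0 is repeated;
- $g$, when a nonzero control is repeated;
- $O(h)$, and hence at most $g$, when the control changes.

Let $N_*$ be the number of nonzero controls used. Summing over $t$, every policy satisfies
$$
FI(\sigma)\le Tb_0^2-\tfrac14c_1\epsilon_m\,EN_*.\tag{14}
$$
The constant control 0 attains $FI^*=Tb_0^2$, and a constant nonzero control has $FI(u)\ge Tg-C$.

*Step 3: the POFI policy.* Apply (10) and (14) to $\sigma_m$, and then use (8) and (12):
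$$
Tg+\tfrac14c_1T\epsilon_m+C\epsilon_mEN_*\ \ge\ POFI_m(\sigma_m)\ \ge\ Tg-C+c_1T\epsilon_m-CT\tau^m .
$$
For large $m$ we have $C\tau^m\le c_1\epsilon_m/4$. For $T\ge T_0(m,\rho)$ we also have $C\le c_1T\epsilon_m/4$. Hence $EN_*\ge cT$, and (14) gives $FI^*-FI(\sigma_m)\ge cT\epsilon_m$. ∎

### A.6 Proof of Theorem 4

Let $r$ be the conditional mean of the hidden sign, as a function of $\theta$. A write sets $r=\pm1$, a test sets $r=0$, and a wait multiplies $r$ by $\lambda$. Legality is determined by the history and the control, so $z$ does not affect $r$. It follows that $|\dot r|\le\beta\max_kk\tau^{k-1}\le b$ at all times.

The sign $z$ contributes information $1/4$ at a legal step and none otherwise. The sign $y$ contributes only at a test, where it gives
$$
\frac{(\tau\dot r+ub)^2}{1-\tau^2r^2}\le\frac{4b^2}{1-\tau^2}\le\frac1{64}.
$$

After a write of $\xi$ and $m+1$ waits, $r=\xi\lambda^{m+1}$. Let $G$ be the information from the guess $\xi$. The guess $-\xi$ then gives $G-D$, where
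$$
4b\beta(m+1)\tau^{m+1}\le D\le G\le1/64.\tag{15}
$$

At this test, the window of a window-$m$ policy contains only observations and controls from the waits. Those observations are independent of $\xi$. Fix them and the seed. If the controls during the waits are legal, the window is the same for both values of $\xi$, and so is the guess. This proves:

(∗) The probability that play is legal throughout the $m+1$ waits and ends with the guess $\xi$ is at most $1/2$.

*Part (i).* Use the game with a clock. Call a test *complete* if it immediately follows the full sequence write, wait $1$, …, wait $m+1$. Let $N$ count complete tests, $N_+$ those with the correct guess, and $I$ the illegal moves. Then
$$
N\le Q:=\lfloor T/(m+3)\rfloor.
$$

Every incomplete test is charged to an illegal move made since the previous test or the start, possibly the test itself. So there are at most $I$ incomplete tests.

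Consider the writes made early enough for their cycles to finish. Each leads either to a complete test or to a first departure from its cycle. These departures are distinct illegal moves, so there are at most $N+I$ such writes. Applying (∗) to each of them gives $EN_+\le(EN+EI)/2$. Therefore
$$
FI(\sigma)\le\frac{T-EI}4+\frac{EI}{64}+(G-D)EN+D\,EN_+\le\frac T4+\Bigl(G-\frac D2\Bigr)Q .
$$
A policy that plays legally and remembers each written sign obtains $T/4+GQ$. The loss is thus at least $DQ/2$, which is at least $cT\tau^m$ by (15) when $T\ge m+3$.

*Part (ii).* Use the game with random timing, choosing $p$ so that $(1-2p)\tau=\tau'$. The controls affect neither $r$ nor the law of the observations at $\theta=0$. The optimal policy therefore maximizes the information at each step separately, and the losses at different steps add. An illegal control loses at least $1/4$.

For $1\le t\le T-m-2$, consider the pattern
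$$
o_t=0,\qquad o_{t+1}=\dots=o_{t+m}=1,\qquad o_{t+m+1}=2 .
$$
It has probability $p^2(1-2p)^m$, and it produces a write followed by $m+1$ waits. The next move is a test with probability $1-p$.

Given the pattern, (∗) shows that with probability at least $1/2$ the policy plays illegally or guesses wrongly. It then loses at least $\min\{1/4,(1-p)D\}\ge D/2$. Different occurrences of the pattern cannot overlap, so
$$
FI^*-FI(\sigma)\ge\tfrac14(T-m-2)\,p^2(1-2p)^mD\ge c'(T-m-2)(\tau')^m .\qquad∎
$$

## Appendix B: A Strengthened Contraction Inequality

We prove Lemma 1. The first inequality is that of Birkhoff and Hopf, and the second comes from examining when it is nearly an equality.

### B.1 One Step

Drop the time index, writing $\pi$ for $\pi_{k-1}$. Let $f$ take values in $[-1,1]$, and put $\mu=\pi f$.

Since $1+\tau\gamma\in[1-\tau,1+\tau]$, the odds $(1+Bf)/(1-Bf)$ lie within a factor $\kappa$ of $(1+\mu)/(1-\mu)$. Equivalently, and also when $\mu=\pm1$,
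$$
\frac{\mu-\tau}{1-\tau\mu}\le Bf\le\frac{\mu+\tau}{1+\tau\mu}.\tag{16}
$$
This interval has length
$$
\frac{2\tau(1-\mu^2)}{1-\tau^2\mu^2}\le2\tau\bigl(1-(1-\tau^2)\mu^2\bigr),\tag{17}
$$
which proves the first inequality of Lemma 1.

Next we show that, for every $x'$ and each $\chi\in\{-1,1\}$,
$$
\sum_x\pi(x)\Bigl(|\gamma(x,x')-\chi f(x)|+1-|f(x)|\Bigr)\le C\bigl(|Bf(x')-\chi\tau|+|\mu|\bigr).\tag{18}
$$
Replacing $f$ by $-f$ if necessary, assume $\chi=1$. Put $\delta=\sum_x\pi(x)(1-\gamma(x,x')f(x))$.

For numbers $\gamma,f\in[-1,1]$, both $|\gamma-f|$ and $1-|f|$ are at most $1-\gamma f$. So the left side of (18) is at most $2\delta$, and $|e(x')-\mu|\le\delta$. By (2),
$$
(1+\tau e(x'))\bigl(\tau-Bf(x')\bigr)=\tau\delta+\tau^2e(x')-\mu\ \ge\ \tau(1-\tau)\delta-(1-\tau^2)\mu .
$$
Thus $\tau(1-\tau)\delta\le2|\tau-Bf(x')|+|\mu|$, which proves (18).

Suppose now that $\operatorname{osc}(Bf)\ge2\tau(1-\epsilon^2)$ for some $\epsilon\in[0,1]$. Then
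$$
|\mu|\le C\epsilon,\qquad|\max Bf-\tau|+|\min Bf+\tau|\le C\epsilon,\qquad\pi(1-|f|)\le C\epsilon.\tag{19}
$$
The first bound follows from (17). The endpoints in (16) are then within $C\epsilon$ of $\pm\tau$, which gives the second. The third is (18) at a maximizer of $Bf$.

### B.2 Two Steps

We may assume that $f$ is not constant, and rescale it to have minimum $-1$ and maximum $1$. Write
$$
\operatorname{osc}(B_{k+1}B_kf)=2\tau^2(1-\epsilon^2),\qquad\epsilon\in[0,1].
$$
It suffices to show that $\alpha_k\le C\epsilon$. Since $\alpha_k\le2$, we may assume $\epsilon<1/2$.

Each step multiplies the oscillation by at most $\tau$, and so each multiplies it by at least $\tau(1-\epsilon^2)$. Let $\bar f$ be the increasing affine rescaling of $B_kf$ with minimum $-1$ and maximum $1$. Applying (19) to the first step gives
$$
|\pi_{k-1}f|\le C\epsilon,\qquad\max|B_kf-\tau\bar f|\le C\epsilon.
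$$
Applying it to the second step gives
$$
|\pi_k\bar f|\le C\epsilon,\qquad\pi_k(1-|\bar f|)\le C\epsilon.
$$

Let $\chi(x')$ be the sign of $\bar f(x')$, with either choice at zero. Then
$$
|\pi_k\chi|\le C\epsilon,\qquad\pi_k|B_kf-\tau\chi|\le C\epsilon .
$$
By (2), $K_k\le\kappa\pi_k$. Averaging (18) over $x'\sim K_k$, with $\chi=\chi(x')$, therefore gives
$$
\sum_{x,x'}\pi_{k-1}(x)K_k(x')\,|\gamma_k(x,x')-f(x)\chi(x')|\le C\epsilon.\tag{20}
$$

Taking the sum over $x$ inside the absolute value in (20) yields
$$
K_k|e_k|\le|\pi_{k-1}f|+C\epsilon\le C\epsilon.
$$
By the first inequality in (5), $\|\pi_k-K_k\|\le C\epsilon$, and hence $|K_k\chi|\le C\epsilon$. Taking the sum over $x'$ inside the absolute value instead yields
$$
\omega_k\le|K_k\chi|+C\epsilon\le C\epsilon.
$$
Thus $\alpha_k=\omega_k+K_k|e_k|\le C\epsilon$, as required. ∎
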